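\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bS}{\mathbf S}
\newcommand{\bP}{\mathbf P}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bR}{\mathbf R}
\newcommand{\bV}{\mathbf V}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\bGam}{\boldsymbol\Gamma}
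\newcommand{\bDel}{\boldsymbol\Delta}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\bio}{\boldsymbol\iota}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bphi}{\boldsymbol\phi}
\DeclareMathOperator{\soft}{soft}

\title{Simultaneous inference for high-dimensional vector autoregressions with white noise innovations and nearly linear sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang (2023) proved a Gaussian approximation and bootstrap consistency for post-selection least squares in a vector autoregression whose innovations are only white noise. That theorem allows a bounded number of non-zero coefficients in each equation, all well separated from zero. We first remove the sparsity bound. A new estimator has the same Gaussian approximation, and a consistent bootstrap, when each equation has as many as $T$ non-zero coefficients up to logarithmic factors, where $T$ is the sample size. The conditions on moments, dependence, dimension and signal strength are all weakened. Least squares can fail beyond $\sqrt T$ coefficients even if the support is known. We then remove the separation from zero. If the moment and dependence bounds hold in all directions, asymptotically exact simultaneous confidence intervals exist as soon as the coefficients near or below the noise level have small total absolute value. The other coefficients may be nearly $T$ in number, and the precision matrix may be dense. Both conditions on the coefficients are necessary up to logarithmic factors.

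\textbf{Key words:} Vector autoregression, White noise, Gaussian approximation, Multiplier bootstrap, Post-selection inference.
\end{abstract}

\section{Introduction}
Consider $T$ observations from the vector autoregression (VAR)
\begin{equation}
\bx^{(t)}=\sum_{k=1}^p\mathbf A^{(k)}\bx^{(t-k)}+\beps^{(t)},\qquad \bx^{(t)},\beps^{(t)}\in\R^d,\quad t\in\mathbb Z,
\label{eq.var}
\end{equation}
where $d$ may exceed $T$. The innovations are centered and uncorrelated over time, and they share one covariance matrix. They need not be independent, identically distributed or martingale differences.

Zhang (2023) studied this model by selecting regressors with a thresholded Lasso and refitting by least squares. Theorems 3 and 4 of that paper approximate the largest estimation error by the maximum of a Gaussian vector and justify a bootstrap. We call that distribution the \emph{oracle law}, because it comes from linearizing least squares on the true support. The theorems assume that each equation has $O(1)$ non-zero coefficients and that none of them is small. The following example shows that the first restriction cannot be removed by a finer analysis of the same estimator.

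\begin{example}\label{ex.ols}
Let $s=\lfloor T^\beta\rfloor$ with $1/2<\beta<1$, and let $d=s+1$. Take independent random signs $r_i^{(t)}$ and independent variables $\sigma_t$, uniform on $\{0,\sqrt2\}$. Define
\[
\beps^{(t)}_1=r_1^{(t)},\qquad \beps^{(t)}_i=\sigma_tr_i^{(t)}\ \ (2\le i\le s),\qquad \beps^{(t)}_d=(\sigma_{t-1}^2-1)r_1^{(t-1)}.
\]
This is a $1$-dependent white noise with bounded entries and identity covariance. Put
\[
\bx_i^{(t)}=\beps_i^{(t)}\ \ (i\le s),\qquad \bx_d^{(t)}=s^{-1/2}\sum_{i\le s}\bx_i^{(t-1)}+\beps_d^{(t)}.
\]
By Theorem \ref{thm.sharp}, least squares on the true support estimates $\mathbf A^{(1)}_{d1}=s^{-1/2}$ with error $-(1+o_p(1))s/T$. This is of larger order than $T^{-1/2}$. For $\beta>2/3$ the estimate even has the wrong sign with probability tending to one.
\end{example}

\textbf{Related literature:} Kock and Callot (2015) proved oracle properties of the adaptive Lasso in Gaussian VAR models. Debiased estimators for time series, which need no lower bound on the signal, were studied by Krampe, Kreiss and Paparoditis (2021), Liu and Zhang (2021), Chernozhukov, H\"ardle, Huang and Wang (2021), and Adamek, Smeekes and Wilms (2023). To our knowledge, these inference results keep the sparsity below $\sqrt T$. The debiased ones also restrict the sparsity or the $\ell_1$ norms of a precision or innovation covariance matrix. Cubadda, Margaritella and Prifti (2026) give estimation error bounds under physical dependence with more than four moments. Gaussian approximations under physical dependence are known for sample means (Zhang and Wu, 2017) and, under geometric decay, for truncated autocovariances (Xu, Guerrier, Li and Ke, 2026).

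More is known for independent observations. In misspecified regression without selection, Chang, Kuchibhotla and Rinaldo (2023) correct the bias seen in Example \ref{ex.ols} and allow $o(T^{2/3})$ regressors. Agrawalla, Balasubramanian and Ghosal (2025) allow $T^{1-\delta}$ regressors in a central limit theorem for one linear functional of the last iterate of stochastic gradient descent. For dependent data, see Mikusheva and S{\o}lvsten (2023) on the bias of least squares and Shen, Zhang and Zhou (2026) on stochastic gradient descent. In the sparse linear model, Cai and Guo (2017) showed that the $\sqrt T$ barrier cannot be avoided in the worst case. Li (2020) showed, under further conditions on the design, that only the weak coefficients need to respect it. Javanmard and Montanari (2014) and Bradic, Chernozhukov, Newey and Zhu (2019) dispense with a sparse precision matrix. All of these last results rely on independent observations.

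\textbf{Contribution of this paper:} Let $m$ be the number of moments, $\alpha$ the decay exponent of the dependence, and $d=O(T^{\alpha_d})$. Let $s=O(T^{\alpha_s})$ bound the number of non-zero coefficients in an equation. Write $L$ for a quantity of order $\log(dT)$, and call a coefficient \emph{weak} if its absolute value is at most $L^C/\sqrt T$. The results compare as follows.

\begin{center}\small
\begin{tabular}{llll}
\hline\hline
 & Zhang (2023) & Theorem \ref{thm.A} & Theorem \ref{thm.B}\\
\hline
Moments & $m>8$ & $m>4$ & $m>4$\\
Dimension & $\alpha>1$, $\alpha_d<\frac{m\alpha}{2+24\alpha}$ & $\alpha_d<\frac{m(\alpha-\alpha_s)}4$ & $\alpha_d<\frac{m(\alpha-1)}4$\\
Sparsity & $s=O(1)$ & up to $T/L^{C}$ & not required\\
Small coefficients & none below $T^{4\alpha_d/m-1/2}$ & none weak & weak ones total $\le L^{-C}$\\
Gaussian law & oracle & oracle & data dependent\\
\hline\hline
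\end{tabular}
\end{center}

When $s$ grows, Theorem \ref{thm.A} imposes the moment and dependence bounds on $s$-sparse linear combinations of the series. For bounded $s$ this is the coordinatewise assumption of Zhang (2023), so Theorem \ref{thm.A} covers every model covered there. Theorem \ref{thm.B} imposes these bounds, and non-degeneracy of the variances, in all directions.

Two devices drive the proofs. First, we never invert a sample covariance matrix. Each regression is solved by gradient steps on separate time windows, so only bilinear forms in sample moments have to be controlled. Second, a soft-thresholded residual iteration with a rising threshold finds a vector $\bw$ of bounded length such that $\bSig\bw$ is within $L^C/\sqrt T$ of a given unit vector in every coordinate, and equals it on the selected set. Here $\bSig$ is the \emph{population} covariance matrix, and its inverse may be dense. The powers of $L$ are large and have not been optimized. The results are asymptotic, and we make no claim about finite-sample performance.

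Several ingredients are borrowed. The one-step correction is that of Zhang and Zhang (2014), and the $\ell_\infty$ requirement on $\bw$ is a population version of the constraint of Javanmard and Montanari (2014). Estimating two nuisance parameters on separate samples follows Newey and Robins (2018). The analysis of forward selection follows Shalev-Shwartz, Srebro and Zhang (2010); Saad, Blanchard and Arlot (2020) give a streaming version. Thresholded gradient steps appear in Friedman and Popescu (2004). The median trick is classical, and Gaussian approximation of winsorized means is studied by Kock and Preinerstorfer (2025).

\textbf{Structure of the paper:} Section \ref{sec.method} defines the estimator and the bootstrap. Section \ref{sec.dep} describes the dependence condition. Section \ref{sec.results} states the main theorems, Section \ref{sec.sharp} discusses their sharpness, and Section \ref{sec.concl} concludes. The proofs are in the appendices.

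\textbf{Notation:} For a vector, $|\cdot|_r$ is the $\ell_r$ norm and $|\cdot|_0$ counts the non-zero entries. For a matrix, $|\cdot|_2$ is the spectral norm and $|\cdot|_\infty$ is the largest absolute entry. We write $\|X\|_r=(\E|X|^r)^{1/r}$. The $j$th unit vector is $\bio_j$, and $\bP_\cJ$ sets the coordinates outside $\cJ$ to zero. The map $\soft_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$ acts coordinatewise. The model may change with $T$. The constants $c,C>0$ depend only on the constants in the assumptions and may change from line to line.

\section{Setting and methodology}\label{sec.method}
Put $\bz^{(t)}=(\bx^{(t-1)\top},\dots,\bx^{(t-p)\top})^\top$ and $\bS=[\mathbf A^{(1)},\dots,\mathbf A^{(p)}]^\top$. Equation $l$ of \eqref{eq.var} reads
\[
\bx_l^{(t)}=\bz^{(t)\top}\bS_{\cdot l}+\beps_l^{(t)}.
\]
Let $\cB_l=\{j:\bS_{jl}\ne0\}$ and $\bSig=\E\bz^{(t)}\bz^{(t)\top}$. As in Zhang (2023), $\cF_\cJ(\bSig)$ denotes the inverse of the $\cJ\times\cJ$ block of $\bSig$, padded with zeros.

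Fix an integer $\gamma\ge8+28/(m-4)$, where $m>4$ is the number of moments. For $m\ge8$ one may take $\gamma=15$. Set
\begin{equation}
L=\lceil\log(pdT)\rceil,\quad M=L^\gamma,\quad K=L^5,\quad n_0=\Big\lfloor\frac T{ML^{10}}\Big\rfloor,\quad b=\frac{ML^{13}}{\sqrt T},\quad \tau=\frac{\sqrt M}{L^4}.
\label{eq.tuning}
\end{equation}
None of these depends on the sparsity.

A \emph{window} is an interval of times. Its \emph{batch} $I$ is what remains after its first $n_0$ times are dropped, and the window is \emph{short} if $|I|=n_0$. Windows are laid one after another, starting at time $p+1$. A batch defines the \emph{score of equation} $l$ and the \emph{score of index} $j$, which are respectively
\[
\widehat\bg(\bth)=\frac1{|I|}\sum_{t\in I}\bz^{(t)}\big(\bx_l^{(t)}-\bz^{(t)\top}\bth\big)
\qquad\text{and}\qquad
\widehat\bg(\bth)=\bio_j-\frac1{|I|}\sum_{t\in I}\bz^{(t)}\bz^{(t)\top}\bth .
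\]
Their means are $\bh-\bSig\bth$, with $\bh=\bSig\bS_{\cdot l}$ and $\bh=\bio_j$ respectively.

\begin{algorithm}[Runs and queries]\label{alg.run}
\textbf{Input:} one of the two scores, a set $\cJ$ and a starting vector $\bmu$.

A \emph{run} uses the next $K$ short windows, with scores $\widehat\bg_1,\dots,\widehat\bg_K$. It computes
\[
\bth_0=\bmu,\qquad \bth_k=\bth_{k-1}+L^{-3}\,\bP_\cJ\,\widehat\bg_k(\bth_{k-1}),
\]
and returns the fit $\bth_K$ and the residual $\widehat\bg_K(\bth_{K-1})$.

A \emph{query} makes $L$ successive runs with the same input. It returns the coordinatewise medians $\overline\bth$ of the fits and $\overline\bg$ of the residuals.
\end{algorithm}

The fit and the residual estimate the \emph{targets}
\begin{equation}
\bth^\circ=\bmu+\cF_\cJ(\bSig)(\bh-\bSig\bmu),\qquad \bg^\circ=\bh-\bSig\bth^\circ,
\label{eq.target}
\end{equation}
which satisfy $\bP_\cJ\bg^\circ=0$.

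The main algorithm has two versions. Version A is meant for coefficients that are separated from zero, and version B for the general case. All $j$ and $l$ are processed in parallel on the same windows.

\begin{algorithm}[Estimator and multiplier bootstrap]\label{alg.main}
\textbf{Input:} the observations, $\gamma$, and a coverage level $1-\pi\in(0,1)$.

1. (Selection) For each $l$, start from $\cJ=\emptyset$. In round $r=1,\dots,L^3$, query equation $l$ on $\cJ$ from $0$. Among the indices with $|\overline\bg_j|>2b$, add to $\cJ$ the $3^{\lceil r/L^2\rceil}$ with the largest $|\overline\bg_j|$, or all of them if there are fewer. After the last round, query once more and put $\widehat\cB_l=\{j\in\cJ:|\overline\bth_j|>b\}$.

2. (Directions) For each $(j,l)$, put $\bmu_{jl}=0$. Version A does nothing more. In round $r=1,\dots,L^3$, version B queries index $j$ on $\widehat\cB_l$ from $\bmu_{jl}$, and replaces $\bmu_{jl}$ by $\bmu_{jl}+L^{-1}\soft_{2rb}(\overline\bg)$.

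3. (Group estimates) Steps 1 and 2 end by time $T_0=p+2Kn_0L(2L^3+1)$. After $T_0$, form $M$ consecutive groups. Each consists of $2K$ short windows followed by one long window with batch size $n=\lfloor(T-T_0)/M\rfloor-(4K+1)n_0$. In group $a$, first run equation $l$ on $\widehat\cB_l$ from $0$, with fit $\widetilde\bth$. Then run index $j$ on $\widehat\cB_l$ from $\bmu_{jl}$, with fit $\widetilde\bw$. With $\widehat\bg$ the score of equation $l$ on the long window, put
\[
X_{a,jl}=\widetilde\bth_j+\widetilde\bw^\top\widehat\bg(\widetilde\bth).
\]

4. (Aggregation) Let $\check X_{a,jl}$ be the point closest to $X_{a,jl}$ within distance $\tau/\sqrt n$ of the median of $X_{1,jl},\dots,X_{M,jl}$. The estimator is $\widehat\bS_{jl}=M^{-1}\sum_a\check X_{a,jl}$.

5. (Bootstrap) With independent standard normal $\zeta_1,\dots,\zeta_M$, put
\[
\bDel^*_{jl}=\frac{\sqrt T}M\sum_{a=1}^M\zeta_a\big(\check X_{a,jl}-\widehat\bS_{jl}\big).
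\]
Let $C^*_{1-\pi}$ be the $1-\pi$ quantile of $|\bDel^*|_\infty$ given the data. Report the intervals $\widehat\bS_{jl}\pm C^*_{1-\pi}/\sqrt T$.
\end{algorithm}

The target of the fit $\widetilde\bw$ in step 3 is
\begin{equation}
\bw_{jl}=\bmu_{jl}+\cF_{\widehat\cB_l}(\bSig)(\bio_j-\bSig\bmu_{jl}).
\label{eq.w}
\end{equation}
In version A, an index $j\notin\widehat\cB_l$ gives $\widetilde\bw=0$, and hence $\widehat\bS_{jl}=\bDel^*_{jl}=0$.

\section{Short range dependence in sparse directions}\label{sec.dep}
Let $e_t$, $t\in\mathbb Z$, be independent, and let $\bx^{(t)}$ be measurable with respect to $\cG_t=\sigma(e_i:i\le t)$. Write $\bx^{(t,k)}$ for $\bx^{(t)}$ with $e_{t-k}$ replaced by an independent copy. The following is a directional form of the physical dependence measure of Wu (2005).

\begin{definition}\label{def.srd}
Let all suprema run over $t\in\mathbb Z$ and over $\bu$ with $|\bu|_2\le1$ and $|\bu|_0\le s$. Put
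\[
\delta_k=\sup\big\|\bu^\top(\bx^{(t)}-\bx^{(t,k)})\big\|_m,\qquad \Theta_k=\sum_{i\ge k}\delta_i .
\]
The series is \emph{short range dependent at level $(m,s)$} if $\E\bx^{(t)}=0$, $\sup\|\bu^\top\bx^{(t)}\|_m\le C$ and $\Theta_0\le C$.
\end{definition}

\begin{remark}\label{rem.srd}
For bounded $s$, Definition \ref{def.srd} together with $\Theta_k\le C(1+k)^{-\alpha}$ is equivalent to the $(m,\alpha)$-short range dependence used by Zhang (2023).

Dense models can satisfy it for every $s$. Suppose $\bx^{(t)}=\sum_{i\ge0}\boldsymbol\Psi_i\boldsymbol\eta^{(t-i)}$ with $|\boldsymbol\Psi_i|_2\le C\varrho^i$ and $\varrho<1$. Suppose also that $\boldsymbol\eta^{(t)}$ is $(m,\alpha)$-short range dependent, with coordinatewise measures $\delta'_k$, and that its coordinates are driven by independent components of the $e_t$. The Marcinkiewicz--Zygmund inequality gives $\delta_k\le C\sum_{i\le k}\varrho^i\delta'_{k-i}$, so $\Theta_k\le C(1+k)^{-\alpha}$. This includes any VAR(1) with $|\mathbf A^{(1)}|_2\le\varrho$ and $\beps^{(t)}=\mathbf B\boldsymbol\eta^{(t)}$, $|\mathbf B|_2\le C$.
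\end{remark}

From now on $q=m/2$ and $\by^{(t)}=(\bx^{(t)\top},\bz^{(t)\top})^\top$. Dependence enters the proofs only through the next lemma, whose proof is a standard projection argument.

\begin{lemma}\label{lem.moment}
Suppose Definition \ref{def.srd} holds with $m>4$, and $p=O(1)$. Let $\kappa\ge1$, and let $\bu,\bv$ be unit vectors with at most $\kappa s$ non-zero entries. For a finite set $I$ of times put $Y=\sum_{t\in I}(\bu^\top\bz^{(t)})(\bv^\top\by^{(t)})$. Then
\[
\|\bv^\top\by^{(t)}\|_m\le C\sqrt\kappa,\qquad \|Y-\E Y\|_q\le C\kappa\sqrt{|I|}.
\]
If $k\ge p$ and $\min I>t_0+k$, then also
\[
\big\|Y-\E[Y\mid e_i,\ i>t_0]\big\|_q\le C\kappa\sqrt{|I|}\,\Theta_{k-p}.
\]
\end{lemma}

\section{Asymptotic results}\label{sec.results}
Define the \emph{weak mass} of the coefficients by
\[
\omega=\max_l\sum_j|\bS_{jl}|\,\mathbf 1\{|\bS_{jl}|\le Lb\}.
\]
Define also
\[
\bV^{(l,l')}=\frac1T\sum_{t,t'=p+1}^T\E\big[\beps_l^{(t)}\beps_{l'}^{(t')}\bz^{(t)}\bz^{(t')\top}\big],\qquad
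\boldsymbol\Lambda^{(l,l')}=\cF_{\cB_l}(\bSig)\bV^{(l,l')}\cF_{\cB_{l'}}(\bSig).
\]
The matrices $\boldsymbol\Lambda^{(l,l')}$ are the covariances of the oracle law.

\textbf{Assumptions:}

1. The order $p$ is bounded. For all $t$, $\E\bz^{(t)}\beps^{(t)\top}=0$ and $\E\bz^{(t)}\bz^{(t)\top}=\bSig$, with $\lambda_{\min}(\bSig)\ge c$. The series is short range dependent at level $(m,s)$, where $m>4$ is fixed and $1\vee\max_l|\cB_l|\le s\le pd$.

2. With $\bar s=s\wedge T$, we have $L^3b\to0$ and $ML^{13}\,\bar s\,d^{4/m}\,\Theta_{n_0-p}\to0$.

3A. We have $\omega=0$ and $\bS\ne0$. Moreover $\boldsymbol\Lambda^{(l,l)}_{jj}\ge c$ for all $l$ and $j\in\cB_l$.

3B. Assumption 1 holds with $s=pd$, and $\omega\le1/(ML^{19})$. Moreover $\lambda_{\min}(\bV^{(l,l)})\ge c$ for all $l$.

\emph{Case A} means that Assumptions 1, 2 and 3A hold and version A is used. \emph{Case B} means that Assumptions 1, 2 and 3B hold and version B is used.

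\begin{remark}\label{rem.rates}
The two moment identities in Assumption 1 hold for every stable VAR driven by white noise. Suppose $\Theta_k\le C(1+k)^{-\alpha}$, $d=O(T^{\alpha_d})$ and $\bar s=O(T^{\alpha_s})$. Then Assumption 2 holds as soon as
\begin{equation}
\alpha_s+4\alpha_d/m<\alpha .
\label{eq.range}
\end{equation}
One may always take $\alpha_s\le1$. If $\Theta_k$ decays geometrically, Assumption 2 holds for every $s$ as soon as $L^{\gamma+16}=o(\sqrt T)$, so $\log d$ may grow like a power of $T$.
\end{remark}

The first theorem describes the output of steps 1 and 2.

\begin{theorem}\label{thm.select}
In cases A and B, the following holds with probability tending to one, simultaneously for all $j$ and $l$. We have $|\widehat\cB_l|\le C/b^2$, $|\bmu_{jl}|_0\le\bar s$ and $|\bw_{jl}|_2\le C$, and $\bmu_{jl}$ vanishes on $\widehat\cB_l$. In case A, $\widehat\cB_l=\cB_l$. In case B,
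\[
\sum_{i\notin\widehat\cB_l}|\bS_{il}|\le2\omega\qquad\text{and}\qquad|\bio_j-\bSig\bw_{jl}|_\infty\le3L^3b .
\]
\end{theorem}

The second theorem gives the oracle law with no separate sparsity assumption. We write $\Prob^*$ for probability given the data.

\begin{theorem}\label{thm.A}
In case A, let $\bGam=(\bGam_{jl}:l\le d,\ j\in\cB_l)$ be centered Gaussian with $\operatorname{Cov}(\bGam_{jl},\bGam_{j'l'})=\boldsymbol\Lambda^{(l,l')}_{jj'}$. Let $H$ be the distribution function of $|\bGam|_\infty$. Then
\begin{align}
\sup_x\Big|\Prob\big(\sqrt T|\widehat\bS-\bS|_\infty\le x\big)-H(x)\Big|&=o(1),\label{eq.GA}\\
\sup_x\Big|\Prob^*\big(|\bDel^*|_\infty\le x\big)-H(x)\Big|&=o_p(1).\label{eq.boot}
\end{align}
Moreover,
\begin{equation}
\Prob\big(\sqrt T|\widehat\bS-\bS|_\infty\le C^*_{1-\pi}\big)\to1-\pi\qquad\text{and}\qquad C^*_{1-\pi}=O_p(\sqrt L).
\label{eq.cover}
\end{equation}
\end{theorem}

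\begin{remark}
The assumptions of Zhang (2023) imply those of case A. There $\alpha_s=0$ and $4\alpha_d/m<1/6<\alpha$, so \eqref{eq.range} holds. The non-zero coefficients there exceed $T^{-1/2}$ by a power of $T$, so $\omega=0$ for large $T$. The variance condition is the same. Even for bounded $s$ the range is much wider: with $m=9$ and $\alpha=2$, the condition $\alpha_d<0.36$ becomes $\alpha_d<4.5$.

Since $c|\bS_{\cdot l}|_2^2\le\E(\bx_l^{(t)})^2\le C$, an equation can have at most $CT/L^{2\gamma+28}$ coefficients larger than $Lb$. If $\alpha>1+4\alpha_d/m$, this is the only limit on the sparsity.
\end{remark}

The third theorem allows coefficients that are too small to be detected.

\begin{theorem}\label{thm.B}
In case B, given $\cG_{T_0}$, let $\bGam=(\bGam_{jl}:j\le pd,\ l\le d)$ be centered Gaussian with $\operatorname{Cov}(\bGam_{jl},\bGam_{j'l'})=\bw_{jl}^\top\bV^{(l,l')}\bw_{j'l'}$. Let $H$ be the conditional distribution function of $|\bGam|_\infty$. Then
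\[
\sup_x\Big|\Prob\big(\sqrt T|\widehat\bS-\bS|_\infty\le x\mid\cG_{T_0}\big)-H(x)\Big|=o_p(1),
\]
and \eqref{eq.boot} and \eqref{eq.cover} hold.
\end{theorem}

\begin{remark}
The bound on $\omega$ holds if each equation has at most $\sqrt T/L^{2\gamma+33}$ coefficients with $0<|\bS_{jl}|\le Lb$, whatever the number of larger ones. It also holds if $\sum_j|\bS_{jl}|^r\le T^{(1-r)/2}/L^{2\gamma+33}$ for some $0<r<1$ and all $l$. No entry of $\bS$ or of $\bSig^{-1}$ has to vanish. The model may change with $T$, so the coverage in \eqref{eq.cover} is uniform over classes in which the assumptions hold uniformly.
\end{remark}

\section{Sharpness of the conditions}\label{sec.sharp}
Part 1 below shows that least squares has to be replaced. Parts 2 and 3 show that the conditions on the coefficients in Assumptions 3A and 3B can be relaxed by logarithmic factors at most. Part 2 is the usual Fano argument. Part 3 transfers a construction of Ren, Sun, Zhang and Zhou (2015) and Cai and Guo (2017) to the VAR model.

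\begin{theorem}\label{thm.sharp}
1. Example \ref{ex.ols} satisfies Assumptions 1, 2 and 3A. Least squares on the true support estimates $\bS_{1d}$ with error $-(1+o_p(1))s/T$. For that estimator, the left side of \eqref{eq.GA} tends to $1$.

2. Let $d=T$. For $j<d$, consider the VAR(1) with independent $N(0,\mathbf I)$ innovations whose only non-zero coefficient is $\bS_{jd}=\sqrt{\log d/T}$. No estimator satisfies \eqref{eq.GA} for every sequence $j=j_T$.

3. Let $\omega_T\to\infty$. There are classes of Gaussian VAR(1) models with independent innovations and $d\le T^2$ that satisfy Assumptions 1, 2 and 3B, except that the weak mass is only bounded by $\omega_T$, and for which the following holds. For every estimator and every constant $C$,
\[
\liminf_{T\to\infty}\ \sup\ \Prob\big(|\widehat\bS-\bS|_\infty>C\sqrt{L/T}\big)\ge\tfrac12,
\]
where the supremum is over the class.
\end{theorem}

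\section{Conclusion}\label{sec.concl}
In a VAR with white noise innovations, simultaneous inference at the rate $\sqrt{\log(dT)/T}$ is limited by the total size of the undetectable coefficients, and not by the number of non-zero ones. If no coefficient is undetectable, the oracle law of Zhang (2023) remains attainable at nearly linear sparsity. We have not determined the best powers of the logarithm, and we do not claim that the dependence condition \eqref{eq.range} is sharp.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Adamek, R., Smeekes, S. and Wilms, I. (2023). Lasso inference for high-dimensional time series. \emph{J. Econometrics} 235.

Agrawalla, B., Balasubramanian, K. and Ghosal, P. (2025). Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$. arXiv:2510.19734.

Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

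Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

Chang, W., Kuchibhotla, A. K. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45.

Chernozhukov, V., H\"ardle, W. K., Huang, C. and Wang, W. (2021). LASSO-driven inference in time and space. \emph{Ann. Statist.} 49.

Cubadda, G., Margaritella, L. and Prifti, O. (2026). Broken adaptive ridge in high-dimensional vector autoregressions. arXiv:2611.18227.

Friedman, J. H. and Popescu, B. E. (2004). Gradient directed regularization for linear regression and classification. Technical report, Stanford University.

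Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

Kock, A. B. and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. \emph{J. Econometrics} 186.

Kock, A. B. and Preinerstorfer, D. (2025). High-dimensional Gaussian and bootstrap approximations for robust means. Preprint.

Krampe, J., Kreiss, J.-P. and Paparoditis, E. (2021). Bootstrap based inference for sparse high-dimensional time series models. \emph{Bernoulli} 27.

Li, S. (2020). Debiasing the debiased Lasso with bootstrap. \emph{Electron. J. Stat.} 14.

Liu, L. and Zhang, D. (2021). High-dimensional simultaneous inference on non-Gaussian VAR model via de-biased estimator. arXiv:2111.01382.

Mikusheva, A. and S{\o}lvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.

Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

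Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43.

Saad, E. M., Blanchard, G. and Arlot, S. (2020). Online orthogonal matching pursuit. arXiv:2011.11117.

Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.} 20.

Shen, Y., Zhang, Y. and Zhou, W.-X. (2026). SGD with dependent data: optimal estimation, regret, and inference. arXiv:2601.01371.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102.

Xu, H., Guerrier, S., Li, R. and Ke, Y. (2026). On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. Ser. B} 76.

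Zhang, D. and Wu, W. B. (2017). Gaussian approximation for high dimensional time series. \emph{Ann. Statist.} 45.

Zhang, Y. (2023). Statistical inference of high-dimensional vector autoregressive time series with non-i.i.d. innovations. arXiv:2310.07364.
\par}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proof of the lemma in Section \ref{sec.dep}}
\begin{proof}[Proof of Lemma \ref{lem.moment}]
Split $\bv$ into at most $\kappa+p+1$ pieces with disjoint supports, each $s$-sparse and contained in one lag block. Their Euclidean norms sum to at most $C\sqrt\kappa$. This gives the first bound. It also shows that replacing $e_{t-i}$ changes $\bv^\top\by^{(t)}$ by at most $C\sqrt\kappa\sum_{r=0}^p\delta_{i-r}$ in $\|\cdot\|_m$, where $\delta_i=0$ for $i<0$. The same holds for $\bu^\top\bz^{(t)}$. By H\"older's inequality, the $t$th summand of $Y$ changes by at most
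\[
\lambda_i=C\kappa\sum_{r=0}^p\delta_{i-r}
\]
in $\|\cdot\|_q$.

Let $\Pi_i=\E[\,\cdot\mid e_r,\ r\ge i]-\E[\,\cdot\mid e_r,\ r>i]$. Jensen's inequality gives $\|\Pi_iY\|_q\le\sum_{t\in I}\lambda_{t-i}$. The $\Pi_iY$ are martingale differences as $i$ decreases, and their sum over $i\le t_0$ is $Y-\E[Y\mid e_i,\ i>t_0]$. By Burkholder's inequality,
\[
\big\|Y-\E[Y\mid e_i,\ i>t_0]\big\|_q^2\le C\sum_{i\le t_0}\Big(\sum_{t\in I}\lambda_{t-i}\Big)^2\le C|I|\Big(\sum_{i\ge\min I-t_0}\lambda_i\Big)^2 .
\]
This is the third bound. Taking $t_0=\max I$ gives the second.
\end{proof}

\section{Proofs of the theorems in Section \ref{sec.results}}
Throughout, $T$ is large. Put
\[
\rho=M^{-1/2}L^{-8},\qquad \varepsilon=(\bar sL^3\sqrt T)^{-1}.
\]
From \eqref{eq.tuning}, the choice of $\gamma$ and $b\to0$, we have
\begin{equation}
\frac1{b\sqrt{n_0}}\le2\rho,\qquad 0\le1-\frac{Mn}T\le\frac C{L^5},\qquad n_0\le n\le2L^{10}n_0,\qquad \tau^{2-q}\le L^{-7}.
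\label{eq.sizes}
\end{equation}
We use the following \emph{median bound}. Suppose each of $N$ adapted events has conditional probability at most $\pi_0$ given the past. Then at least half of them occur with probability at most $2^N\pi_0^{N/2}$, by a union bound over subsets.

\textbf{Separating a window from its past.} For a window with batch $I$, let $\mathbf G=|I|^{-1}\sum_{t\in I}\bz^{(t)}\by^{(t)\top}$. Write
\[
\mathbf G=\E\mathbf G+\bZ+\bR,\qquad \bZ=\E[\mathbf G\mid e_t,\ t\text{ in the window}]-\E\mathbf G .
\]
Both scores then take the form
\begin{equation}
\widehat\bg(\bth)=\bh-\bSig\bth+(\bZ+\bR)\bv(\bth),
\label{eq.score}
\end{equation}
where $\bv(\bth)=(\bio_l^\top,-\bth^\top)^\top$ for equation $l$ and $\bv(\bth)=(0^\top,-\bth^\top)^\top$ for an index. The matrix $\bZ$ is centered and independent of everything before the window. By Lemma \ref{lem.moment} and Jensen's inequality,
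\begin{equation}
\|\bu^\top\bZ\bv\|_q\le C\kappa|\bu|_2|\bv|_2/\sqrt{|I|}\qquad\text{if }|\bu|_0,|\bv|_0\le\kappa s .
\label{eq.Z}
\end{equation}
By independence, this also holds conditionally for $\bu,\bv$ determined before the window.

By the last bound of Lemma \ref{lem.moment}, each entry of $\bR$ has $q$-norm at most $C\Theta_{n_0-p}/\sqrt{n_0}$. There are at most $2ML^{10}$ windows. So the probability that $|\bR|_\infty>\varepsilon$ for some window is at most
\[
CML^{10}d^2\big(\bar sM^{1/2}L^8\Theta_{n_0-p}\big)^q\le C\big(ML^{13}\bar s\,d^{4/m}\Theta_{n_0-p}\big)^q\to0 .
\]
We therefore analyze the algorithm with $\bR$ replaced by $\bR\mathbf 1\{|\bR|_\infty\le\varepsilon\}$ in \eqref{eq.score}. This modified algorithm is still adapted to $(\cG_t)$. It agrees with the original outside an event of vanishing probability, and the conditional probability of that event given $\cG_{T_0}$ is $o_p(1)$. Hence it suffices to prove Theorems \ref{thm.select}--\ref{thm.B} for it. We keep the symbol $\bR$, and now have, for arbitrary random vectors,
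\begin{equation}
|\bu^\top\bR\bv|\le\kappa L^{-3}T^{-1/2}|\bu|_2|\bv|_2\qquad\text{if }|\bu|_0,|\bv|_0\le\kappa\bar s .
\label{eq.R}
\end{equation}

\begin{lemma}\label{lem.run}
Suppose the input of a run is determined before the run starts, and $\bP_\cJ\bmu=0$. Suppose also that
\[
|\bth^\circ|_2\le C,\qquad|\cJ|\le C/b^2,\qquad|\cJ|+|\bmu|_0+1\le\kappa\bar s,\qquad1\le\kappa\le6L^2 .
\]
Let $\|\cdot\|$ be the $L^2$ norm conditional on the past at the start of the run, and let $\bu$ be any vector determined by that past. Then
\[
\big\||\bth_K-\bth^\circ|_2\big\|\le C\kappa\rho,\qquad\big\|\bu^\top(\bth_K-\bth^\circ)\big\|\le C\kappa|\bP_\cJ\bu|_2/\sqrt{n_0}.
\]
Call a query \emph{accurate} if $|\overline\bth-\bth^\circ|_\infty\le b$ and $|\overline\bg-\bg^\circ|_\infty\le b$. A query with such an input is accurate with conditional probability at least $1-L^{-L}$.
\end{lemma}

\begin{proof}
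Write $\eta=L^{-3}$, $\bP=\bP_\cJ$, $\mathbf f_k=\bth_k-\bth^\circ$ and $\bxi_k=(\bZ_k+\bR_k)\bv(\bth_{k-1})$. The vector $\mathbf f_k$ is supported on $\cJ$, and $|\mathbf f_0|_2\le C$. Since $\bP\bg^\circ=0$,
\[
\mathbf f_k=\mathbf D\mathbf f_{k-1}+\eta\bP\bxi_k,\qquad\mathbf D=\bP-\eta\bP\bSig\bP .
\]
By Lemma \ref{lem.moment}, $|\bP\bSig\bP|_2\le C\kappa\le1/\eta$. Hence $|\mathbf D|_2\le1-c\eta$.

Put $a_k=\||\mathbf f_k|_2\|$. If $\bu'$ is determined before the run and $|\bu'|_0\le\kappa\bar s$, then \eqref{eq.Z} and \eqref{eq.R} give
\begin{equation}
\|\bu'^\top\bxi_k\|\le C\kappa(1+a_{k-1})|\bu'|_2/\sqrt{n_0}.
\label{eq.xi}
\end{equation}
Sum the squares over the coordinates in $\cJ$ and use \eqref{eq.sizes}. This gives $\||\bP\bxi_k|_2\|\le C\kappa\rho(1+a_{k-1})$. Since $\kappa\rho\to0$, we obtain $a_k\le(1-c\eta/2)a_{k-1}+C\eta\kappa\rho$. Therefore
\[
a_k\le C(1-c\eta/2)^k+C\kappa\rho .
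\]
So $a_k\le C$ for all $k$. For $k\ge K-1$ the first term is at most $Ce^{-cL^2}\le1/T$. This proves the first claim.

Next,
\[
\bu^\top\mathbf f_k=(\bP\bu)^\top\mathbf D^k\mathbf f_0+\eta\sum_{i=1}^k(\mathbf D^{k-i}\bP\bu)^\top\bxi_i .
\]
Apply \eqref{eq.xi} to each term and use $\eta\sum_{i\ge0}(1-c\eta)^i\le C$. For $k\ge K-1$ this gives $\|\bu^\top\mathbf f_k\|\le C\kappa|\bP\bu|_2/\sqrt{n_0}$, which contains the second claim.

The error of the residual is $-\bSig\mathbf f_{K-1}+\bxi_K$, and $|\bP\bSig\bio_i|_2\le C\sqrt\kappa$ by Lemma \ref{lem.moment}. So every coordinate of the fit and of the residual has error at most $C\kappa^{3/2}/\sqrt{n_0}\le CL^3\rho b$ in $\|\cdot\|$. By Chebyshev's inequality, that error exceeds $b$ with conditional probability at most $L^{-10}$. By the median bound, the query is inaccurate with probability at most $2pd\,2^LL^{-5L}\le L^{-L}$.
\end{proof}

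\begin{proof}[Proof of Theorem \ref{thm.select}]
We show that, as long as all earlier queries are accurate, the next one satisfies the hypotheses of Lemma \ref{lem.run}. There are at most $e^{CL}$ queries. So all of them are accurate with probability at least $1-e^{CL}L^{-L}\to1$, and the rest of the argument is deterministic.

\emph{Step 1: forward selection.} Fix $l$ and write $\bth^*=\bS_{\cdot l}$. For a set $\cJ$, let $\bth^\cJ$ and $\bg=\bSig(\bth^*-\bth^\cJ)$ be the targets \eqref{eq.target} with $\bmu=0$. Among vectors supported on $\cJ$, $\bth^\cJ$ minimizes $(\bth^*-\bth)^\top\bSig(\bth^*-\bth)$. Call the minimum $Q(\cJ)$, and put $\mathcal M=\cB_l\setminus\cJ$. Then
\begin{equation}
Q(\cJ)=\sum_{j\in\mathcal M}\bth^*_j\bg_j,\qquad c|\bP_{\mathcal M}\bth^*|_2^2\le c|\bth^*-\bth^\cJ|_2^2\le Q(\cJ)\le Q(\emptyset)\le\E(\bx_l^{(t)})^2\le C .
\label{eq.Q}
\end{equation}
In particular $|\bth^*|_2\le C$ and $|\bth^\cJ|_2\le C$.

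Let $\mathcal A$ be the set added after an accurate query. If $|\overline\bg_j|>2b$, then $|\bg_j|>b$ and $\frac12|\overline\bg_j|\le|\bg_j|\le\frac32|\overline\bg_j|$. Suppose $|\mathcal A|\le3s$, so that $|\bP_{\mathcal A}\bSig\bP_{\mathcal A}|_2\le C$. Moving from $\bth^\cJ$ along $\bP_{\mathcal A}\bg$ gives
\begin{equation}
Q(\cJ)-Q(\cJ\cup\mathcal A)\ge c|\bP_{\mathcal A}\bg|_2^2\ge cb^2|\mathcal A| .
\label{eq.drop}
\end{equation}

Divide the rounds into $L$ stages of $L^2$ rounds. Let $i^*$ be the first stage with $3^{i^*}\ge s$. It exists because $3^L\ge pd$. Up to the end of that stage we have $|\mathcal A|\le3s$ and $|\cJ|\le5L^2s$.

Consider a round of stage $i^*$, and let $\mathcal M'=\{j\in\mathcal M:|\overline\bg_j|>2b\}$. Since $|\mathcal M'|\le s\le3^{i^*}$, we have $|\bP_{\mathcal M'}\overline\bg|_2\le|\bP_{\mathcal A}\overline\bg|_2$. Hence $|\bP_{\mathcal M'}\bg|_2\le3|\bP_{\mathcal A}\bg|_2$. On $\mathcal M\setminus\mathcal M'$ we have $|\bg_j|\le3b$. Also $|\bP_{\mathcal M}\bth^*|_1\le\omega+|\bP_{\mathcal M}\bth^*|_2^2/(Lb)$. By \eqref{eq.Q},
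\[
Q(\cJ)\le C\sqrt{Q(\cJ)}\,|\bP_{\mathcal A}\bg|_2+3b\omega+CQ(\cJ)/L .
\]
Thus $Q(\cJ)\le C|\bP_{\mathcal A}\bg|_2^2+6b\omega$. With \eqref{eq.drop} this gives $Q(\cJ\cup\mathcal A)\le(1-c)Q(\cJ)+Cb\omega$. So from the end of stage $i^*$ onwards,
\begin{equation}
Q(\cJ)\le Ce^{-cL^2}+Cb\omega\le b^2+Cb\omega .
\label{eq.Qfinal}
\end{equation}

In case A, $\omega=0$, and a missing coefficient would force $Q(\cJ)\ge cL^2b^2$. Hence $\cB_l\subseteq\cJ$ and $\bg=0$, and nothing is added after stage $i^*$. In case B, $s=pd$. In both cases, then, $|\mathcal A|\le3s$ and $|\cJ|\le5L^2s$ in every round. Summing \eqref{eq.drop} gives $|\cJ|\le C/b^2\le T$. Lemma \ref{lem.run} therefore applies to each next query with $\kappa=6L^2$.

\emph{Step 2: pruning.} In case A the final set has $\bth^\cJ=\bth^*$. Accuracy of the last query gives $\widehat\cB_l=\cB_l$, and then $|\bw_{jl}|_2\le1/\lambda_{\min}(\bSig)$. This finishes case A.

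In case B, every $j\notin\widehat\cB_l$ has $|\bth_j^\cJ|\le2b$. If also $|\bth_j^*|>Lb$, then $|\bth^*_j|\le2|\bth^*_j-\bth_j^\cJ|$. Let $\sigma$ be the sum of $|\bth_j^*|$ over such $j$. By \eqref{eq.Q} and \eqref{eq.Qfinal},
\[
\sigma\le\frac{4|\bth^*-\bth^\cJ|_2^2}{Lb}\le\frac{C(b+\omega)}L .
\]
Either $\sigma=0$, or $\sigma>Lb$ and the term $Cb/L$ is at most $\sigma/2$. In both cases $\sigma\le\omega$. Adding the weak coefficients gives $\sum_{j\notin\widehat\cB_l}|\bth_j^*|\le2\omega$.

\emph{Step 3: directions in case B.} Here $|\bSig|_2\le C$. Fix $(j,l)$ and write $\cJ=\widehat\cB_l$. Let $\bmu_r$ be the value of $\bmu_{jl}$ after round $r$, and let $\bw_r$ and $\bg_r=\bio_j-\bSig\bw_r$ be the corresponding targets. Then $|\bg_0|_2\le C$ and
\[
\bg_r=\bg_0-\boldsymbol\Xi\bmu_r,\qquad\boldsymbol\Xi=\bSig-\bSig\cF_\cJ(\bSig)\bSig .
\]
The matrix $\boldsymbol\Xi$ vanishes outside its $\cJ^c\times\cJ^c$ block. That block is a Schur complement of $\bSig$, so its eigenvalues lie in $[c,C]$.

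Let $\Phi_r=|\soft_{(2r+1)b}(\bg_r)|_2$. This is the Euclidean distance from $\bg_r$ to the cube $\{|\cdot|_\infty\le(2r+1)b\}$. In round $r$ we have $|\overline\bg-\bg_{r-1}|_\infty\le b$. So the update $\bu_r=\soft_{2rb}(\overline\bg)$ is dominated coordinatewise, in absolute value, by $\soft_{(2r-1)b}(\bg_{r-1})$. In particular it vanishes on $\cJ$, and
\[
|\bu_r|_2\le\Phi_{r-1},\qquad|\bu_r|_0\le|\bg_{r-1}|_2^2/b^2 .
\]
Moreover $|\bg_{r-1}-\bu_r|_\infty\le(2r+1)b$. Now write
\[
\bg_r=(\bg_{r-1}-\bu_r)+(\mathbf I-L^{-1}\boldsymbol\Xi)\bu_r .
\]
The first term lies in the cube that defines $\Phi_r$. Hence
\[
\Phi_r\le|(\mathbf I-L^{-1}\boldsymbol\Xi)\bu_r|_2\le(1-c/L)\Phi_{r-1}.
\]
It follows that $|\bmu_r|_2\le L^{-1}\sum_{i<r}\Phi_i\le C$. Hence $|\bw_r|_2\le C$ and $|\bg_r|_2\le C$. It also follows that $|\bmu_r|_0\le(CL^3/b^2)\wedge pd\le\bar s$. Since $|\cJ|\le\bar s$, Lemma \ref{lem.run} applies to the next query with $\kappa=3$. After the last round,
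\[
|\bio_j-\bSig\bw_{jl}|_\infty\le(2L^3+1)b+Ce^{-cL^2}\le3L^3b .\qedhere
\]
\end{proof}

We use three known results. In each of them $\bGam$ is a centered Gaussian vector in $\R^N$ with variances in $[c,C]$, and $d_K$ is the Kolmogorov distance.

(G1) Let $\mathbf U_1,\dots,\mathbf U_M$ be independent and centered, with $|\mathbf U_a|_\infty\le\tau$ and $\tau\ge1$. If $M^{-1/2}\sum_a\mathbf U_a$ has the covariance matrix of $\bGam$, then
\[
d_K\Big(\Big|M^{-1/2}\sum_a\mathbf U_a\Big|_\infty,|\bGam|_\infty\Big)\le C\big(\tau^2\log^7(3NM)/M\big)^{1/6}.
\]
This follows from Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017).

(G2) If $\bGam'$ is centered Gaussian and its covariances differ from those of $\bGam$ by at most $\delta$, then
\[
d_K(|\bGam'|_\infty,|\bGam|_\infty)\le C\delta^{1/3}\big(1\vee\log(2N/\delta)\big)^{2/3}.
\]
This is Theorem 2 of Chernozhukov, Chetverikov and Kato (2015), applied to $(\bGam,-\bGam)$.

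(G3) For all $x$ and all $\delta>0$, $\Prob(x<|\bGam|_\infty\le x+\delta)\le C\delta\sqrt{\log(3N)}$. This is Nazarov's inequality; see Lemma A.1 of Chernozhukov, Chetverikov and Kato (2017).

\begin{proof}[Proof of Theorems \ref{thm.A} and \ref{thm.B}]
Condition on $\cG_{T_0}$ and work on the event of Theorem \ref{thm.select}. The sets $\widehat\cB_l$ and the vectors $\bmu_{jl},\bw_{jl}$ are then fixed. All bounds below are uniform over this event.

In case A, let $\mathcal I=\{(j,l):j\in\cB_l\}$. Outside $\mathcal I$ we have $\widehat\bS_{jl}=\bDel^*_{jl}=\bS_{jl}=0$. Also $\bw_{jl}=\cF_{\cB_l}(\bSig)\bio_j$. In case B, let $\mathcal I$ contain all pairs. There $(\bSig\bw_{jl})_j\ge1-3L^3b\ge1/2$, so $|\bw_{jl}|_2\ge c$. In both cases $|\mathcal I|\le e^{2L}$, and $\bGam$ has covariances $\bw_{jl}^\top\bV^{(l,l')}\bw_{j'l'}$. By Assumption 3A or 3B and Lemma \ref{lem.moment}, its variances lie in $[c,C]$.

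\emph{Step 1: linearization within a group.} Fix $(j,l)\in\mathcal I$ and drop these subscripts. Write $\bth^*=\bS_{\cdot l}$ and $\cJ=\widehat\cB_l$. Let $\bZ,\bR$ belong to the long window of group $a$, and put
\[
U_a=\sqrt n\,\bw^\top\bZ\bv(\bth^*),\qquad N_a=\sqrt n(X_a-\bth_j^*)-U_a .
\]
The vectors $(U_{a,jl})_{(j,l)\in\mathcal I}$ are centered and independent over $a$. Each is independent of the past before its group, and $\|U_a\|_q\le C$ by \eqref{eq.Z}. Let $\|\cdot\|$ be the $L^2$ norm given that past. We claim that
\begin{equation}
\|N_a\|\le CM^{-1/2}L^{-3}.
\label{eq.N}
\end{equation}

Lemma \ref{lem.run} applies to both runs of the group with $\kappa=3$. The target of $\widetilde\bth$ is $\bth^\cJ$. In case A it equals $\bth^*$. In case B,
\[
c|\bth^\cJ-\bth^*|_2^2\le Q(\cJ)\le C|\bP_{\cJ^c}\bth^*|_2^2\le C\omega^2\le C\rho^2 .
\]
Hence $\||\widetilde\bth-\bth^*|_2\|\le C\rho$ in both cases. The bounds of Lemma \ref{lem.run} for $\widetilde\bw-\bw$ hold conditionally on $\widetilde\bth$, because the second run starts after the first ends. By \eqref{eq.score},
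\begin{align*}
N_a/\sqrt n={}&(\bio_j-\bSig\bw)^\top(\widetilde\bth-\bth^*)-(\widetilde\bw-\bw)^\top\bSig(\widetilde\bth-\bth^*)\\
&+\big[(\widetilde\bw-\bw)^\top\bZ\bv(\widetilde\bth)+\bw^\top\bZ(\bv(\widetilde\bth)-\bv(\bth^*))\big]+\widetilde\bw^\top\bR\bv(\widetilde\bth).
\end{align*}
We bound each of the four terms by $CL^{-3}T^{-1/2}$.
\begin{itemize}
\item The vector $\bio_j-\bSig\bw$ vanishes on $\cJ$, and $\widetilde\bth$ vanishes off $\cJ$. So the first term equals $-(\bio_j-\bSig\bw)^\top\bP_{\cJ^c}\bth^*$. It is zero in case A. In case B its absolute value is at most $6L^3b\omega\le6L^{-3}T^{-1/2}$.
\item For the second term, apply Lemma \ref{lem.run} to the second run with $\bu=\bSig(\widetilde\bth-\bth^*)$. In both cases $|\bP_\cJ\bu|_2\le C|\widetilde\bth-\bth^*|_2$. So the norm of this term is at most $C\rho/\sqrt{n_0}\le CL^{-3}T^{-1/2}$.
\item The matrix $\bZ$ is independent of both fits. By \eqref{eq.Z}, the norm of the third term is at most $C\rho/\sqrt n\le CL^{-8}T^{-1/2}$.
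\item By \eqref{eq.R}, the norm of the last term is at most $CL^{-3}T^{-1/2}$.
\end{itemize}
Since $n\le T/M$, this proves \eqref{eq.N}.

\emph{Step 2: the effect of clipping.} Given the past, $|U_a+N_a|>\tau/2$ has probability at most $C/\tau^2$, and $\tau\to\infty$. By the median bound, with probability at least $1-e^{-M}$ the median of the $U_a+N_a$ lies in $[-\tau/2,\tau/2]$. Suppose that it does. Put
\[
Y_a=\sqrt n(\check X_a-\bth_j^*),\qquad U_a'=U_a\mathbf 1\{|U_a|\le\tau/4\},\qquad U_a^\circ=U_a'-\E U_a' .
\]
If $|U_a|\le\tau/4$ and $|N_a|\le\tau/4$, there is no clipping and $Y_a-U_a'=N_a$. In every case $|Y_a-U_a'|\le2\tau$. Hence
\[
|Y_a-U_a'|\le W_a:=\min\big(2\tau,\ 8|N_a|+2\tau\mathbf 1\{|U_a|>\tau/4\}\big).
\]
By \eqref{eq.sizes}, $\tau^{1-q}\le M^{-1/2}L^{-3}$. By this and \eqref{eq.N}, the conditional mean of $W_a$ is at most $CM^{-1/2}L^{-3}$. So is $|\E U_a'|$. Using $e^x\le1+2x$ on $[0,1]$ and conditioning successively, we get
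\[
\E\exp\Big(\sum_aW_a/(2\tau)\Big)\le\exp\big(C\sqrt ML^{-3}/\tau\big)=e^{CL}.
\]
So $\sum_aW_a\le C\tau L$ with probability at least $1-e^{-3L}$. A union bound over $\mathcal I$ shows that, with probability tending to one,
\begin{equation}
\max_{\mathcal I}\ M^{-1/2}\sum_a|Y_a-U_a^\circ|\le CL^{-3}.
\label{eq.clip}
\end{equation}

\emph{Step 3: covariances.} The conditional law of the $U_a$ is their unconditional law with the vectors $\bw_{jl}$ held fixed. In this step only, we therefore treat the $\bw_{jl}$ as deterministic and take unconditional norms.

Let $I_a$ be the long batch of group $a$. Since $\bv(\bth^*)^\top\by^{(t)}=\beps_l^{(t)}$ and $\E\bz^{(t)}\beps_l^{(t)}=0$, the last bound of Lemma \ref{lem.moment} gives
\[
\Big\|U_a-n^{-1/2}\sum_{t\in I_a}\bw^\top\bz^{(t)}\beps_l^{(t)}\Big\|_2\le C\Theta_{n_0-p}.
\]
At most $CT/L^5$ times lie outside the long batches, and their contribution is controlled by the second bound of that lemma. The variables $U_a-U_a^\circ$ are independent and centered, with variances at most $C\tau^{2-q}\le CL^{-7}$. Combining these facts with \eqref{eq.sizes} and Assumption 2, we obtain
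\[
\Big\|\frac1{\sqrt M}\sum_aU_a^\circ-\frac1{\sqrt T}\sum_{t=p+1}^T\bw^\top\bz^{(t)}\beps_l^{(t)}\Big\|_2\le C\big(\sqrt M\,\Theta_{n_0-p}+L^{-5/2}+L^{-7/2}\big)\le CL^{-5/2}.
\]
By the Cauchy--Schwarz inequality, the covariances of the vector $M^{-1/2}\sum_aU^\circ_a$, indexed by $\mathcal I$, are within $CL^{-5/2}$ of those of $\bGam$.

\emph{Step 4: Gaussian approximation.} We have $|U_a^\circ|\le\tau$ and $\tau^2L^7/M=1/L$. By (G1), (G2) and Step 3,
\[
d_K\Big(\max_{\mathcal I}\Big|M^{-1/2}\sum_aU_a^\circ\Big|,\ |\bGam|_\infty\Big)\le CL^{-1/6}.
\]
By Bernstein's inequality, this maximum is at most $C\sqrt L$ with probability tending to one. Now
\[
\sqrt T(\widehat\bS_{jl}-\bS_{jl})=\sqrt{T/(Mn)}\ M^{-1/2}\sum_aY_a .
\]
By \eqref{eq.sizes} and \eqref{eq.clip}, this differs from $M^{-1/2}\sum_aU_a^\circ$ by at most $CL^{-3}$, uniformly over $\mathcal I$, with probability tending to one. By (G3), such a shift changes $H$ by at most $CL^{-5/2}$. This proves the Gaussian approximation given $\cG_{T_0}$. In case A the function $H$ is not random, and taking expectations gives \eqref{eq.GA}.

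\emph{Step 5: the bootstrap.} Let $i,i'$ denote elements of $\mathcal I$, and put $\overline Y_i=M^{-1}\sum_aY_{a,i}$. Given the data, $\bDel^*$ is centered Gaussian with covariances
\[
\frac T{Mn}\Big(\frac1M\sum_aY_{a,i}Y_{a,i'}-\overline Y_i\overline Y_{i'}\Big).
\]
The products $U^\circ_{a,i}U^\circ_{a,i'}$ are bounded by $\tau^2$ and have second moments at most $C\tau^2$. By Bernstein's inequality, with probability tending to one,
\[
\max_{i,i'}\Big|\frac1M\sum_a\big(U^\circ_{a,i}U^\circ_{a,i'}-\E U^\circ_{a,i}U^\circ_{a,i'}\big)\Big|\le C\Big(\tau\sqrt{L/M}+\tau^2L/M\Big)\le CL^{-7/2}.
\]
By \eqref{eq.clip}, $(M^{-1}\sum_a(Y_{a,i}-U^\circ_{a,i})^2)^{1/2}\le CL^{-3}$. So replacing $U^\circ$ by $Y$ changes the empirical second moments by at most $CL^{-3}$. By Step 4, $\max_i\overline Y_i^2\le CL/M$. Together with Step 3, this shows that the bootstrap covariances are within $CL^{-5/2}$ of those of $\bGam$, with probability tending to one. Now (G2) gives \eqref{eq.boot}.

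Finally, $H$ is continuous and $\cG_{T_0}$-measurable. Fix a small $\delta>0$. By \eqref{eq.boot}, with probability tending to one, $C^*_{1-\pi}$ lies between the $1-\pi-\delta$ and $1-\pi+\delta$ quantiles of $H$. By Step 4, the coverage probability is then within $\delta+o(1)$ of $1-\pi$. These quantiles are $O(\sqrt L)$ because the variances of $\bGam$ are bounded. This proves \eqref{eq.cover}.
\end{proof}

\section{Proof of the theorem in Section \ref{sec.sharp}}
\begin{proof}[Proof of Theorem \ref{thm.sharp}]
1. Take $e_t=(\sigma_t,r_1^{(t)},\dots,r_s^{(t)})$. Then $\delta_k=0$ for $k\ge2$, and Khintchine's inequality bounds the moments of every order in all directions. We have $\bSig=\operatorname{diag}(1,\dots,1,2)$ and $s^{-1/2}>Lb$. The oracle covariance matrix is $(1-1/T)\mathbf I_s$. So the assumptions hold.

In the regression for equation $d$ on the true support, let $\mathbf r\in\{\pm1\}^{T-1}$ be the first column and $\mathbf f$ the vector of errors. Let $\boldsymbol\Pi$ be the projection onto the span of the other $s-1$ columns. Those columns vanish in the rows where $\sigma_t=0$, and $\mathbf f=\mathbf r$ in the other rows. Hence $\boldsymbol\Pi\mathbf f=\boldsymbol\Pi\mathbf r$. By the Frisch--Waugh formula, the error of the first coefficient is
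\[
\frac{\mathbf r^\top(\mathbf I-\boldsymbol\Pi)\mathbf f}{\mathbf r^\top(\mathbf I-\boldsymbol\Pi)\mathbf r}=\frac{\sum_{t<T}(\sigma_t^2-1)-\mathbf r^\top\boldsymbol\Pi\mathbf r}{T-1-\mathbf r^\top\boldsymbol\Pi\mathbf r}.
\]
The sum is $O_p(\sqrt T)$. Since $\mathbf r$ is independent of $\boldsymbol\Pi$, we have $\mathbf r^\top\boldsymbol\Pi\mathbf r=\operatorname{rank}\boldsymbol\Pi+O_p(\sqrt s)$.

With probability tending to one, at least $T/3$ rows have $\sigma_t\ne0$. A $k$-dimensional subspace contains at most $2^k$ sign vectors. So the rank equals $s-1$ except with probability $2^{s-T/3}+o(1)$. The error is therefore $-(1+o_p(1))s/T$. The last claim follows because $s/\sqrt T$ grows like a power of $T$, while $|\bGam|_\infty=O_p(\sqrt{\log T})$.

2. Here $\bGam$ is a single normal variable with variance at most one. If \eqref{eq.GA} held for every sequence $j_T$, then $|\widehat\bS-\bS|_\infty=O_p(T^{-1/2})$ uniformly in $j$. The largest entry of $\widehat\bS$ would identify $j$ with probability tending to one. On the other hand, each model is within Kullback--Leibler divergence $T\bS_{jd}^2/2=\frac12\log d$ of the model with $\bS=0$. By Fano's inequality, the average probability of identifying $j$ is at most
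\[
\frac{\frac12\log d+\log2}{\log(d-1)}\to\frac12 .
\]

3. We may assume $\omega_T\le\log T$. Put
\[
h^2=\frac{\log T}{16(T+1)},\qquad k=\Big\lfloor\frac{\omega_T}{2h}\Big\rfloor,\qquad d=kT+2 .
\]
Split $\{1,\dots,kT\}$ into $k$ blocks of size $T$. Let $\bphi\in\R^{kT}$ be either zero, or equal to $h$ at one place in each block and zero elsewhere. Then $|\bphi|_2^2\le kh^2\to0$.

Let $(\bu_t,\xi_t,\xi_t')\in\R^{kT+2}$ be i.i.d. centered Gaussian with covariance matrix $\mathbf I+\mathbf N_{\bphi}$. The only non-zero blocks of $\mathbf N_{\bphi}$ are $\operatorname{Cov}(\bu_t,\xi_t)=\operatorname{Cov}(\bu_t,\xi_t')=\bphi$ and their transposes. The regression of $\xi_t'$ on $(\bu_t,\xi_t)$ has coefficients $(1-\vartheta)\bphi$ and $\vartheta$, where
\[
\vartheta=-\frac{|\bphi|_2^2}{1-|\bphi|_2^2}.
\]
Hence $\bx^{(t)}=(\bu_t^\top,\xi_t,\xi'_{t-1})^\top$ is a VAR(1) with independent Gaussian innovations. Its last equation has these coefficients, and all other coefficients vanish. The series is $1$-dependent, and the eigenvalues of $\bSig$ and of $\bV^{(l,l)}$ tend to one. Its weak mass is at most $(1-\vartheta)kh+|\vartheta|\le\omega_T$. So these models form a class of the required kind.

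The data are a function of $T+1$ of the Gaussian vectors. For one such vector, take the likelihood ratios of $\bphi$ and of $\bphi'$ with respect to $0$. The expectation of their product under $0$ is
\[
\det(\mathbf I-\mathbf N_{\bphi}\mathbf N_{\bphi'})^{-1/2}=(1-2\bphi^\top\bphi')^{-1}\le e^{4\bphi^\top\bphi'}.
\]
Draw non-zero $\bphi$ and $\bphi'$ independently and uniformly. Then $\bphi^\top\bphi'/h^2$ is binomial with parameters $k$ and $1/T$. So the chi-square divergence of the mixture from the model $\bphi=0$ is at most
\[
\big(1+e^{4(T+1)h^2}/T\big)^k-1\le\exp(kT^{-3/4})-1\to0 .
\]
Thus the two error probabilities of any test sum to at least $1-o(1)$. But $\vartheta=0$ when $\bphi=0$, and $|\vartheta|\ge\omega_Th/3$ otherwise. Since $L=O(\log T)$, the latter exceeds $2C\sqrt{L/T}$ for large $T$. An estimator with error at most $C\sqrt{L/T}$ would therefore tell the two cases apart, and the claim follows.
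\end{proof}

\end{document}
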